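# What Fully Grown Trees Express: Entropy as the Exact Boundary Between Tempered and Catastrophic Splitting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree grown until its leaves are pure stores all the label noise in its sample, whichever impurity function selects its splits. We ask whether the impurity function affects how much of this noise is *expressed* at new inputs, in the sense of Nikolaou (2026). We work in that paper's running example, with one informative feature and a growing number of irrelevant bits, and we classify every symmetric, strictly concave impurity $\phi$. The boundary is Shannon's entropy $h$. If $\phi\ge ch$ for some $c>0$, overfitting is tempered: at noise rate $\mu$, the limiting probability of departing from the Bayes classifier is $O(\mu\log^2(1/\mu))$. Otherwise this probability is at least $1/4$ at every positive noise rate. For the Gini index it tends to exactly $1/2$, so unpruned CART is asymptotically a coin toss. The same holds for an interpolating forest with any fixed number of Gini trees. For information gain the probability is of order $h(\mu)$, and no impurity achieves a smaller order. The proofs rest on a scaling limit in which each node spends a budget of $\log d$ bits, where $d$ is the number of irrelevant features. The results are asymptotic, and we give no rates.

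## 1 Introduction

Nikolaou (2026) distinguishes the label noise that an interpolating learner *stores* from the noise that it *expresses* in its predictions. One of the learners studied there is the fully grown decision tree. On a task with one informative feature and 16 irrelevant bits, the tree behaves much like the 1-nearest-neighbour (1-NN) rule, and its expressed information is close to the label noise $H(Y\mid X)$. Nakkiran and Bansal (2020) likewise find that interpolating trees reproduce the noise rate of their training data.

Neither account depends on the splitting criterion, which is widely thought to have little effect on accuracy (Mingers, 1989; Raileanu and Stoffel, 2004). This leaves two questions.

**(Q1)** *Does the splitting criterion affect how much noise a fully grown tree expresses? If so, which property of the criterion is responsible?*

**(Q2)** *How far can expression be reduced by choosing a better criterion, or by averaging trees?*

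**The approach.** The best of $d$ random binary features can imitate any split that has probability about $1/d$ of arising by chance. Each node therefore has a budget of $\log d$ bits. Leaking a fraction $\epsilon$ of one class into an otherwise pure child saves a part of the budget proportional to $h(\epsilon)$. It adds impurity of order $\phi(\epsilon)$. If $\phi$ is smaller than $h$ near zero, the leak always pays. Branches then stay impure until they are small enough for one irrelevant bit to separate their labels exactly, and that bit decides the prediction.

**The running example.** Table 1 shows the outcome when the number of irrelevant bits grows with the sample size, as it must if interpolation is to remain possible.

*Table 1. Limiting probability of departing from the Bayes classifier at noise rate $\mu$. The first row is the classical benchmark. The others are proved here.*

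| Learner | Limiting probability |
|---|---|
| 1-NN in fixed dimension (Cover and Hart, 1967) | $\mu$ |
| Tree, information gain or $\sqrt{p(1-p)}$ | $\Theta(\mu\log(1/\mu))$ |
| Tree, Gini index | $1/2$ |
| Forest of a fixed number of Gini trees | $1/2$ |
| Forest of a growing number of information-gain trees, small $\mu$ | $0$ |

**Contributions.**

1. **A scaling limit for greedy trees** (Section 3). It allows for the dependence created by searching the same features at every node.
2. **A complete classification of splitting criteria** (Theorem 3). A criterion is tempered if and only if it dominates a positive multiple of entropy. No smoothness is assumed.
3. **A lower bound for all criteria** (Theorem 4). Information gain attains it up to a constant.
4. **The exact limit for CART** (Theorem 5). Its risk tends to $1/2$. The result extends to analytic criteria below the boundary.
5. **Consequences for forests** (Theorem 6).

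**Roadmap.** Section 2 defines the model and Section 3 derives the scaling limit. Sections 4 and 5 state the results for trees and forests. Sections 6 and 7 cover earlier work and limitations. The appendices contain all proofs.

## 2 Setting, notation and the running example

**Data.** The input is $X=(Z,U)$. The feature $Z$ has a fixed distribution with finite support in $\mathbb R$. The *distractors* $U$ are uniform on $\{0,1\}^d$ and independent of $(Z,Y)$. The label is binary, with $\eta(z)=\mathbb P(Y=1\mid Z=z)\notin\{0,\frac12,1\}$, and consecutive values of $Z$ have different values of $\eta$. Write $b^*$ for the Bayes classifier, $R^*$ for its risk, and $\mu(z)=\min\{\eta(z),1-\eta(z)\}$ for the noise rate. Throughout, $\log$ is to base 2 and $h$ is the binary entropy.

**Example 1** (Nikolaou, 2026). Let $Z$ be uniform on $\{0,\dots,7\}$. The label $\mathbf 1\{Z\ge4\}$ is flipped with probability $\varepsilon$ for even $Z$ and $\varepsilon/2$ for odd $Z$. At $\varepsilon=0.2$ we have $R^*=0.15$ and $H(Y\mid X)=0.595$ bits, and the Cover–Hart risk is $0.25$.

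**Regime.** The sample consists of $n$ independent examples. We let $n\to\infty$ and $d=d_n$, with
$$n^22^{-d}\to0,\qquad \log d=o(n).\tag{1}$$
The first condition rules out repeated inputs, and Nikolaou (2026) uses it for the same purpose. The second lets the tree find $Z$. Thus $d$ may be anything from $3\log n$ to subexponential in $n$.

**Trees.** An *impurity* is a continuous, strictly concave function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(p)=\phi(1-p)$. The Gini index of CART (Breiman et al., 1984) is $p(1-p)$. Information gain (Quinlan, 1986) uses $h$. A node with class counts $s=(u,v)$ has size $|s|=u+v$, class-1 fraction $v/|s|$, and weighted impurity
$$\Phi(s)=|s|\,\phi(v/|s|),\qquad \Phi(0)=0.$$

At each impure node, the tree considers all splits $\{Z\le t\}$ and $\{U_j=0\}$ that give two nonempty children. It picks one that minimizes the sum of $\Phi$ over the children, breaking ties at random. It stops when the node is pure or no such split exists, and predicts the majority label of the leaf. Under (1) it interpolates with probability tending to one.

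**Expression.** Let $e_n(z)$ be the probability, over the sample and the seed, that the prediction at an input with $Z=z$ differs from $b^*$. It does not depend on the distractor bits of that input, because complementing a distractor in both the sample and the input changes nothing. The *expressed information* of Nikolaou (2026) is the entropy of the prediction. Hence
$$V_n(z)=h(e_n(z)),\qquad \mathbb ER-R^*=\mathbb E\big[(1-2\mu(Z))\,e_n(Z)\big].\tag{2}$$

We call a criterion *tempered* if the limiting values of $e_n$ are positive but vanish as $\mu\to0$. We call it *catastrophic* if they stay bounded away from zero. Mallinar et al. (2022) reserve the latter word for chance-level risk, and Theorem 5 establishes that stronger property.

## 3 Greedy splitting under a budget of $\log d$ bits

### 3.1 The pure-noise model

With probability tending to one, the tree separates all values of $Z$ before it uses any distractor (Lemma S1). It therefore suffices to study one value of $Z$, with the minority label renamed 1.

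In the *pure-noise model* there are $n$ points with fixed labels. Of these, $n_y$ are in class $y$, and $n_1/n\to\mu\in(0,\frac12)$. All features are distractors, and $e_n$ is the probability of predicting 1. We treat two trees together:

- the *ordinary* tree of Section 2, under (1), for which we put $L=\log d$;
- the *fresh-feature* tree, in which every node receives $m$ new independent distractors. Here we put $L=\log m$ and assume $L\to\infty$ and $L=o(n)$. We need this tree only for forests.

Follow a uniformly random test input down the tree, and let $N_\ell$ be the vector of class counts at depth $\ell$. Call the child with the larger class-1 fraction *upper* and the other *lower*, with ties resolved arbitrarily. Each split on the path uses a new feature, so the input moves to the upper or lower child by an independent fair coin. After the path reaches a leaf, we keep tossing coins and give both "children" the counts $N_\ell/2$. Then $\mathbb EN_\ell=2^{-\ell}(n_0,n_1)$ for all $\ell$.

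### 3.2 The cost of a split

**Definition 1.** A *state* is a vector $s=(u,v)\in[0,\infty)^2$. It is *mixed* if $u,v>0$. A *split* of $s$ consists of two parts, $(au,bv)$ and $((1-a)u,(1-b)v)$, with $a,b\in[0,1]$. Its *impurity* is the sum of $\Phi$ over the parts, and its *cost* is
$$C=u\,\bar h(a)+v\,\bar h(b),\qquad \bar h=1-h.$$
A split is *optimal* if it minimizes impurity subject to $C\le1$. It is *perfect* if it separates the classes, in which case it costs $|s|$.

A random distractor produces a given integer split with probability roughly $2^{-C}$. Put $k=\lfloor\log(n/L)\rfloor$, the depth at which nodes hold about $L$ points, and put $\Delta=6\log L$.

**Proposition 1 (The budget).** *Fix $J$. With probability tending to one, the path ends in a pure leaf and the following hold.*

*(a) Whenever $\nu=2^{-\ell}n_y/L\ge10^5$, the class-$y$ count at depth $\ell$ lies in the interval $L\nu\,(1\pm16\nu^{-1/3})$.*

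*(b) At every internal node on the path with $|\ell-k|\le J$, the chosen split costs at most $L+\Delta$. Its impurity is at most that of every integer split of cost at most $L-\Delta$.*

By (a), a tree stopped a large constant number of levels above depth $k$ would be consistent. All the harm is done below that point.

For $j\in\mathbb Z$, consider the rescaled counts $N_{k+j}/L$, the rescaled lower and upper children, and the coin tossed at that depth.

**Proposition 2 (Scaling limit).** *Every subsequence has a further subsequence along which $2^{-k}n/L\to\theta\in[1,2]$ and these variables converge jointly in law. The limit $(s_j,s_j^-,s_j^+,\sigma_j)_{j\in\mathbb Z}$ has the following properties.*

*(a) The sign $\sigma_j$ is uniform and independent of $(s_i,s_i^\pm)_{i\le j}$ and $(\sigma_i)_{i<j}$. Moreover $s_{j+1}=s_j^{\sigma_j}$, and $|s_j|\to0$ as $j\to\infty$.*

*(b) If a coordinate of $\theta2^{-j}(1-\mu,\mu)$ equals $\nu>10^5$, the same coordinate of $s_j$ lies in $\nu(1\pm16\nu^{-1/3})$.*

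*(c) If $s_j$ is mixed, then $(s_j^-,s_j^+)$ is an optimal split, and $s_j^+$ has the strictly larger class-1 fraction.*

*(d) Let $\mathcal G_y$ be the event that some $s_j$ has size less than 1 and a positive class-$y$ coordinate. Along the subsequence,*
$$\liminf e_n\ge\tfrac12\mathbb P(\mathcal G_1),\qquad\liminf(1-e_n)\ge\tfrac12\mathbb P(\mathcal G_0).$$

In words, once a node has fewer than $L$ points, some distractor separates its labels. Any class still present there receives at least half of the node's test inputs, however few training points it has. What matters is how many branches the minority class reaches.

## 4 Entropy as the boundary between tempered and catastrophic criteria

### 4.1 The dichotomy

Define
$$\kappa_\phi=\inf_{0<p<1}\frac{\phi(p)}{h(p)}.$$
Call $\phi$ *regular* if, for some constant $K$,
$$\frac{\phi(p)}{\sqrt p}\le K\,\frac{\phi(p')}{h(p')}\qquad\text{for all }0<p'\le p\le\tfrac12.\tag{3}$$
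Regularity implies $\kappa_\phi>0$. It holds whenever $\kappa_\phi>0$ and $\phi(p)=O(\sqrt p)$. It also holds whenever $\phi(p)\asymp p^\alpha$ near zero with $0<\alpha<1$. In the next three theorems we fix $z$ and write $\mu=\mu(z)$ and $e_n=e_n(z)$.

**Theorem 3 (Classification of splitting criteria).** *Let $\phi$ be any impurity.*

*(a) If $\kappa_\phi=0$, then at every noise rate*
$$\tfrac14\le\liminf e_n\le\limsup e_n\le\tfrac34.$$

*(b) If $\kappa_\phi>0$, then $\limsup e_n\le K_\phi\,\mu\log^2(1/\mu)$, where $K_\phi$ depends only on $\phi$. If $\phi$ is regular, then $\limsup e_n\le K_\phi\,h(\mu)$.*

Only the behaviour of $\phi$ at nearly pure nodes matters, and the boundary is exact. An impurity that behaves like $p\log(1/p)/\log\log(1/p)$ near zero expresses at least $h(1/4)\approx0.81$ bits at arbitrarily low noise. The Gini index plus any positive multiple of entropy is tempered.

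### 4.2 No criterion matches nearest neighbours

**Theorem 4 (A lower bound for all criteria).** *There is an absolute constant $c>0$ such that $\liminf e_n\ge c\,h(\mu)$ for every impurity.*

Information gain is therefore optimal up to a constant, and at low noise every criterion is worse than the Cover–Hart value by a factor of at least order $\log(1/\mu)$. There is also a link between storage and risk. If $\phi$ is regular and all noise rates are at most $1/4$, then by (2) the limiting excess risk is within constant factors of $H(Y\mid X)$, the number of bits of label noise stored per example.

### 4.3 Unpruned CART predicts at chance level

**Theorem 5 (Maximal expression).** *Let $\kappa_\phi=0$, and let $\phi$ be real-analytic with $\phi''<0$ on $(0,1)$. Put $w(p)=-p(1-p)\phi''(p)$. If $w'(\mu)\ne0$, then $e_n\to\frac12$. In particular, for the Gini index,*
$$\mathbb EV_n(Z)\to1\text{ bit}\qquad\text{and}\qquad\mathbb ER\to\tfrac12.$$

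The function $w$ is constant only for multiples of entropy, so the hypothesis $w'(\mu)\ne0$ excludes at most isolated noise rates. For the Gini index it excludes none.

The gap between $1/4$ and $1/2$ comes from nodes of limiting size exactly 1, where one child may be pure and the other not. This case needs care, because node sizes halve almost deterministically and $n$ could be tuned to aim at size 1. We exclude it using a third-order imbalance in the splits, whose coefficient is proportional to $w'$.

**Example 2.** In Example 1 with $\varepsilon=0.2$ and $d$ as in (1), the Gini tree expresses 1 bit in the limit rather than $0.595$. Its risk tends to $0.5$ rather than $0.25$.

More generally, take the Tsallis impurities $(1-p^\alpha-(1-p)^\alpha)/(\alpha-1)$, which run from entropy at $\alpha=1$ to the Gini index at $\alpha=2$. For $0<\alpha\le1$ they are regular, so $e_n$ is of order $h(\mu)$. For $1<\alpha\le2$ we have $\kappa_\phi=0$, and $w$ is symmetric and strictly concave, so $e_n\to\frac12$.

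## 5 What averaging can repair

Consider the majority vote of an odd number $B$ of trees. Each is grown on the whole sample, so that the forest interpolates. Each node examines $Z$ and $m$ randomly chosen distractors. It examines the remaining distractors only if none of these features splits it. Assume
$$m\to\infty,\qquad m(\log n)^2=o(d).$$
The usual choice $m=\lfloor\sqrt d\rfloor$ qualifies when $d/(\log n)^4\to\infty$.

**Theorem 6 (Forests).**

*(a) Under the hypotheses of Theorem 5, the forest has $e_n(z)\to\frac12$ for every fixed $B$.*

*(b) If $\kappa_\phi>0$, there is $\mu_\phi>0$ with the following property. If $\max_z\mu(z)\le\mu_\phi$ and $B\to\infty$ at any rate, then $\mathbb EV_n(Z)\to0$ and $\mathbb ER\to R^*$.*

Averaging reduces expression at a rate set by the distance of $e_n$ from $1/2$ (Nikolaou, 2026). For Gini trees that distance vanishes, so a fixed number of trees gains nothing in the limit.

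## 6 Connections to existing work

**Tempered overfitting.** The taxonomy is due to Mallinar et al. (2022). The limit $e_n\to\mu$ holds for 1-NN (Cover and Hart, 1967) and for minimum description length interpolation under random label noise (Manoj and Srebro, 2023). Nakkiran and Bansal (2020) conjecture it for interpolators on natural distributions, with trees among their examples. On the task considered here it fails at low noise for every impurity. Nikolaou (2026) identifies catastrophic overfitting with a wrong modal prediction. Theorem 5 shows that a standard learner can reach chance level through expression, whichever way its mode points.

**Comparisons of splitting criteria.** Kearns and Mansour (1999) showed that the shape of the impurity near 0 and 1 affects boosting guarantees for the training error, and they proposed $\sqrt{p(1-p)}$. Ghosh, Manwani and Sastry (2017) show that Gini splits are robust to symmetric noise when each node holds many examples. Blanc et al. (2022) prove noise tolerance under a weak learning assumption, and Wilton and Ye (2024) design criteria for noisy labels. Our results concern the nodes of size $O(\log d)$, where splits are fitted to noise alone. We know of no published classification of criteria by the limiting risk of the unpruned tree.

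**Deep trees and forests.** Consistency results for greedy trees and forests restrict the depth, or use subsampling or honesty (Scornet, Biau and Vert, 2015; Syrgkanis and Zampetakis, 2020; Klusowski and Tian, 2024). Cattaneo, Klusowski and Tian (2022) prove slow pointwise convergence on pure noise with continuous features. Arnould, Boyer and Scornet (2023) prove consistency of interpolating median forests, whose splits ignore the labels, and study Breiman's forests without bootstrap numerically. Spurious perfect separation by Gini splits is identified in arXiv:2612.41815 for high-dimensional, low-sample-size data. That effect is the last step of our mechanism. Our contribution is to determine how much of a large tree arrives at it.

**Techniques.** The cost of a split comes from the method of types (Cover and Thomas, 2006). Replacing the best of many random candidates by an optimization under an entropy constraint is the standard argument for the random energy model (Derrida, 1981).

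## 7 Discussion and conclusion

**Limitations and directions for future work.**

- *Rates.* The large parameter is $\log d$, and we expect very slow convergence in Theorems 3(a) and 5, especially at low noise. We ran no experiments. At $d=16$ the budget is four bits, so our results do not conflict with the measurements of Nikolaou (2026). They show that those measurements do not extrapolate to regime (1).
- *Features.* The distractors are independent fair bits. Continuous features let a tree cut off cells of small probability, and our proofs do not cover them.
- *Tempered criteria.* Our constants are informative only at low noise. For irregular impurities, the upper and lower bounds differ by a factor $\log(1/\mu)$.
- *Forests.* We do not treat bootstrap resampling or Gini forests with infinitely many trees.

**Conclusion.** All fully grown trees store the same label noise, but they can express very different amounts of it. With binary distractors, expression vanishes with the noise rate exactly when the impurity dominates a positive multiple of entropy.

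---

# Appendices

Inequalities for finite $n$ are asserted for all sufficiently large $n$.

## A Proofs for Section 3

**Lemma S1 (Reduction to pure noise).** *With probability tending to one, every node that consists of all sample points from two or more consecutive values of $Z$ is split on $Z$.*

*Proof.* There are finitely many such blocks of values. On each, $\eta$ is not constant, so some threshold gives different population class fractions on its two sides. By strict concavity and the law of large numbers, this split lowers the impurity by at least $cn$ for some $c>0$. By Hoeffding's inequality and $\log d=o(n)$, all distractors simultaneously divide each class of the block in proportions $\frac12+o(1)$. By continuity of $\phi$, they lower the impurity by $o(n)$. ∎

On this event the tree is obtained by growing one tree for each value of $Z$. The event depends only on the sample, so it applies to all trees of a forest at once. Condition on the sequence $(Z_i,Y_i)_{i\ge1}$. Almost surely, each of the separately grown trees follows the pure-noise model. Fatou's lemma then transfers bounds on $\liminf e_n$ and $\limsup e_n$ to the original model. From now on we work in the pure-noise model.

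### A.1 Proof of Proposition 1

A node of size $N$ has at most $(N+1)^2$ integer splits. By the usual bounds on binomial coefficients, a uniformly random feature produces a given split of cost $C$ with probability between
$$(N+1)^{-2}2^{-C}\quad\text{and}\quad2^{-C}.\tag{S1}$$
Sizes strictly decrease along the path. The path therefore ends in an impure leaf with probability at most $\sum_{N\ge2}2^{-m(N-1)}\to0$ for the fresh-feature tree. For the ordinary tree this probability is at most $n^22^{-d}\to0$.

We give the rest of the proof for the ordinary tree. For the fresh-feature tree, replace $d$ by $m$, omit Step 1, and take each set $E_\ell$ below to be the whole space. Only depths $\ell\le k+J\le d/2$ are involved.

*Step 1: the law of the unused features.* A *column* consists of the $n$ training bits of a feature and an independent uniform tie-breaker for each depth. Let $\lambda$ be its law. At a node, columns that give two nonempty children are ranked first, then columns are ranked by impurity, and then by tie-breaker.

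Condition on the *history* before depth $\ell$, meaning the indices and values of the winning columns and the coins. The other $d-\ell$ columns are then independent with law $\lambda(\cdot\mid E_\ell)$. Here $E_\ell=\bigcap_{i<\ell}D_i$, and $D_i$ is the set of columns ranked below the winner at depth $i$. We keep $E_\ell$ constant after the path ends.

At an impure node, $\lambda(E_{\ell+1})/\lambda(E_\ell)$ is conditionally distributed as the maximum of $d-\ell$ independent uniform variables. The maximum of $r$ uniforms has mean $r/(r+1)$, and its reciprocal has mean $r/(r-1)$. Hence
$$\mathbb E\frac1{\lambda(E_\ell)}\le\frac d{d-\ell}\le2,\qquad\mathbb E\,\lambda(E_\ell\setminus E_{\ell+1})\le\frac2d.$$
Put $\ell_0=\max\{0,k-\lceil4\log L\rceil\}$. By Markov's inequality, with probability tending to one,
$$\lambda(E_\ell)\ge L^{-1/2}\quad\text{and}\quad\lambda(E_{\ell_0}\setminus E_\ell)\le L/d\qquad\text{for all }\ell\le k+J.\tag{S2}$$

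*Step 2: no split is too costly.* Suppose the history satisfies (S2) so far, and the current node has size $N$. By (S1), the conditional probability that some unused column has cost above
$$L+\log L+4\log(N+1)\tag{S3}$$
is at most $L^{-1/2}(N+1)^{-2}$. These bounds sum to at most $L^{-1/2}$ along the path. So with probability tending to one, every chosen split costs at most (S3).

*Step 3: part (a).* We use induction on the depth, for both classes together. Suppose (a) holds up to depth $\ell$, and let $\nu=2^{-\ell}n_y/L\ge10^5$. The class-$y$ count is at least $L\nu/2$. Since counts never increase, the node has size $O_\mu(L\nu)$, so (S3) is at most $3L\nu^{1/3}$.

Let a fraction $a$ of class $y$ go to the next node. Pinsker's inequality,
$$\bar h(a)\ge\frac{(2a-1)^2}{2\ln2},\tag{S4}$$
gives $|2a-1|\le3\nu^{-1/3}$. The ratio of the count to its nominal value is the product of the factors $2a$ over the earlier depths. At a depth with nominal value $L\nu'$, their deviations from 1 sum to at most $12\nu'^{-1/3}$. For $\nu'\ge10^5$ the product lies in $1\pm16\nu'^{-1/3}$, which completes the induction.

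In particular, nodes at depth at least $k-J$ have size $O(L)$. For them (S3) is at most $L+\Delta$, which is the first claim of (b).

*Step 4: every cheap split is available.* Fix a history up to a depth $\ell$ with $|\ell-k|\le J$ that satisfies (a) and (S2) so far. Let $A$ be the set of points in the current node, so $|A|=O(L)$. We first show that prescribing the bits of a column on $A$ hardly changes the probability of $E_{\ell_0}$.

Let $i<\ell_0$. Fix the tie-breaker and the number of points of one class that the column sends left at depth $i$. Impurity is concave in the corresponding number for the other class. As a function of that number, membership in $D_i$ therefore holds on an interval and possibly at an endpoint, so it changes at most four times.

Given the bits on $A$, that number is a constant plus a fair binomial. By (a), the binomial has $\Omega(L^52^{\ell_0-i})$ trials. Flipping one prescribed bit thus changes membership in $D_i$ with probability $O(L^{-5/2}2^{-(\ell_0-i)/2})$. Summing over $i<\ell_0$ and over the bits of $A$ gives, for every prescription,
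$$\lambda(E_{\ell_0}\mid\text{bits on }A)=\lambda(E_{\ell_0})+O(L^{-3/2})\ge\tfrac12L^{-1/2}.$$

Now let $T$ be the set of columns that produce a given split of $A$ of cost at most $L-\Delta$. By (S1), $\lambda(T)=\Omega(L^4/d)$. Hence
$$\lambda(T\mid E_\ell)\ge\lambda(T\cap E_{\ell_0})-\lambda(E_{\ell_0}\setminus E_\ell)\ge L^3/d.$$
There are at least $d/2$ unused columns, so none lies in $T$ with probability at most $e^{-L^3/2}$. A union bound over $O(L^2)$ splits and $2J+1$ depths proves (b). ∎

### A.2 Proof of Proposition 2

We have $\mathbb E|N_{k+j}|/L\le2^{1-j}$. This gives tightness, and a diagonal argument gives a convergent subsequence. The recursion and the independence in (a) pass to the limit. Sizes are non-increasing and $\mathbb E|s_j|\le2^{1-j}$, so $|s_j|\to0$. Part (b) follows from Proposition 1(a).

For (c), use a Skorokhod representation. Cost and impurity are continuous and homogeneous of degree one. If $s_j$ is mixed, the approximating nodes are impure and Proposition 1(b) applies to them. So the limiting split costs at most 1.

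Every split of $s_j$ of cost below 1 is a limit of rescaled integer splits of cost at most $L-\Delta$, and so has no smaller impurity. By convexity of the cost, these splits are dense among those of cost at most 1. The limiting split is therefore optimal. By strict concavity, some affordable split has impurity below $\Phi(s_j)$. The optimal parts are thus nonzero with distinct class fractions, and their order is preserved in the limit.

For (d), fix $J$ and $\delta>0$. Consider the event that, for some $|j|\le J$, the rescaled state has size below $1-\delta$ and a positive class-1 coordinate. This event is open, so the lower limit of its probability is at least its probability in the limit process.

Take the first such $j$, and work on the event of Proposition 1. Either the path has already reached a class-1 leaf, or the node is impure. In the second case its perfect split is affordable, so its upper child is a class-1 leaf. In both cases the prediction is 1 if the coin at $j$ is $+$, which has conditional probability $\frac12$. Let $J\to\infty$ and $\delta\to0$. The argument for class 0 is the same. ∎

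## B Proofs for Section 4

It suffices to prove each bound along the subsequences of Proposition 2.

### B.1 Optimal splits

Write $p^-<p^+$ for the class-1 fractions of the parts of an optimal split, and $\operatorname{logit}a=\ln\frac a{1-a}$. A supporting line $\tau$ of $\phi$ at $p\in(0,1)$ gives
$$\Phi(u,v)\le\tau(0)u+\tau(1)v,\quad\text{with equality when }v/(u+v)=p.\tag{S5}$$
Since $\phi(p)/p$ is strictly decreasing and $\phi$ is symmetric, $\Phi$ is strictly increasing in each coordinate when the other is positive.

**Lemma S2.** *Consider an optimal split of a mixed state $s=(u,v)$ with $|s|>1$.*

*(a) If its parts are $(au,v)$ and $((1-a)u,0)$, then $0<a\le\frac12$ and $v\le\min\{1,u\}$. The same holds with the classes exchanged.*

*(b) If $\kappa_\phi=0$, or if $u,v>1$, then both parts are mixed.*

*(c) Suppose both parts are mixed, with lower part $(au,bv)$. Let $\bar p\in(p^-,p^+)$ be the point where supporting lines of $\phi$ at $p^-$ and $p^+$ cross. Then $C=1$ and*
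$$\operatorname{logit}a=\Lambda\bar p,\qquad\operatorname{logit}b=-\Lambda(1-\bar p),\qquad\Lambda=\operatorname{logit}p^+-\operatorname{logit}p^-.\tag{S6}$$

*Proof.* (a) The cost is $u\bar h(a)+v\le1$, so $v\le1$. Since $|s|>1$, also $a\ne0$. If $a>\frac12$, replacing $a$ by $\frac12$ lowers both cost and impurity.

Suppose $u<v$, and put $x=au$. The split with parts $(u,x)$ and $(0,v-x)$ has cost
$$|s|-v\,h(x/v)\le|s|-u\,h(x/u)\le1.$$
Its impurity is $\Phi(u,x)=\Phi(x,u)<\Phi(x,v)$, which contradicts optimality.

(b) The case $u,v>1$ follows from (a). Let $\kappa_\phi=0$, so that $\phi(\epsilon)/h(\epsilon)\to0$ along some sequence $\epsilon\to0$. Suppose the split is as in (a), and move a fraction $\epsilon$ of class 1 to the second part.

The cost falls by $v\,h(\epsilon)$. Since $\bar h$ is Lipschitz near $a$, we may then lower $a$ by $c\,h(\epsilon)$, for a fixed $c>0$, and stay within the budget. The function $\Phi(\cdot,v)$ is concave and strictly increasing, so the impurity of the first part falls by at least $c'h(\epsilon)$, with $c'>0$ fixed. The second part has class-1 fraction $O(\epsilon)$, so by concavity its impurity is $O(\phi(\epsilon))$. Along the sequence this contradicts optimality.

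(c) Let $\tau^\pm$ be the supporting lines. By strict concavity, $\tau^--\tau^+$ is a positive multiple of $p-\bar p$. Apply (S5) to the two parts of an arbitrary split. This gives an affine upper bound on its impurity, with equality at the optimal split. Hence the lower part minimizes $(1-\bar p)x_1-\bar px_0$ over all affordable parts $(x_0,x_1)$.

The lower part lies inside $(0,u)\times(0,v)$. So the constraint is active, and $\nabla C$ is a positive multiple of $(\bar p,-(1-\bar p))$. Now $\nabla C=(\operatorname{logit}a,\operatorname{logit}b)/\ln2$, and $\operatorname{logit}a-\operatorname{logit}b=\operatorname{logit}p^+-\operatorname{logit}p^-$. This gives (S6). ∎

### B.2 Proof of Theorem 3(a)

By Proposition 2(b), $s_j$ is mixed and large for all sufficiently negative $j$. Let $j^*$ be the first index with $|s_{j^*}|\le1$, which is finite by Proposition 2(a). By Lemma S2(b), all states up to and including $s_{j^*}$ are mixed.

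If $|s_{j^*}|<1$, both $\mathcal G_0$ and $\mathcal G_1$ occur. If $|s_{j^*}|=1$, the optimal split is perfect, and each event has conditional probability $\frac12$. Thus, for $y=0,1$,
$$\mathbb P(\mathcal G_y)\ge1-\tfrac12\mathbb P(|s_{j^*}|=1)\ge\tfrac12.\tag{S7}$$
Proposition 2(d) completes the proof. ∎

### B.3 Proof of Theorem 3(b)

A single stray minority point is invisible in the scaling limit, yet it can change the prediction. We therefore work at finite $n$.

We may assume that $\mu$ is small. Put $I=\lceil\log(1/\mu)\rceil$, and work on the event of Proposition 1 with $J=I$. Call depth $k-i$ *level* $i$, for $18\le i\le I$. Fix $\delta\in(0,\frac14]$, to be chosen depending only on $\phi$. A node on the path *leaks* if it has at most $\delta L$ class-1 points and both its children contain class 1.

**Lemma S3.** *If a node at level $i$ leaks and $M=2^i$, then the class-1 fractions $p^-\le p^+$ of its children satisfy*
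$$p^+\le\frac{12\delta}M,\qquad\log\frac1{p^-}\ge\frac{c\sqrt M}\delta,\qquad\frac{\phi(p^-)}{h(p^-)}\le663\sqrt M\,\phi(p^+),\tag{S8}$$
*where $c>0$ is an absolute constant.*

*Proof.* Let the node have counts $(u,v)$, with lower child $x=(x_0,x_1)=(au,bv)$ and upper child $y$. Proposition 1(a) gives $ML/4\le u\le4ML$. The split costs at most $2L$, so (S4) gives $|a-\frac12|\le2/\sqrt M$. Each child thus has at least $u/3$ class-0 points. This proves the first inequality, and it also gives $p^-\le x_1/(8L)$.

We construct a competing split that keeps class 1 together. Put $E=2\Delta+v\,h(b)+1\le L/2$. Multiply $a-\frac12$ by $1-2E/L$. By convexity this lowers $u\bar h(a)$ by at least $E$, unless $u\bar h(a)$ was already below $L/2$. Round the new class-0 count to an integer $x_0'$, which adds at most 1 to the cost. In either case, the split with parts $(x_0',0)$ and $(u-x_0',v)$ costs at most $L-\Delta$. Moreover $|x_0-x_0'|\le17\sqrt M\,E$.

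Since $1\le x_1\le v\le L$, both $v\,h(x_1/v)$ and $\log(8L)$ are at most $x_1\log(8L/x_1)$, which is at most $x_1\log(1/p^-)$. So $E\le13x_1\log(1/p^-)$, and
$$|x_0-x_0'|\le r\,x_1,\qquad r=221\sqrt M\log(1/p^-).$$

Let $\tau$ support $\phi$ at $p^+$. By Proposition 1(b) and (S5),
$$\Phi(x)+\Phi(y)\le\Phi(u-x_0',v)\le\Phi(y)+\tau(0)\,r\,x_1+\tau(1)\,x_1.$$
Substitute $\Phi(x)=x_1\phi(p^-)/p^-$ and $\phi(p^+)=(1-p^+)\tau(0)+p^+\tau(1)$ to get
$$0\le\frac{\phi(p^-)}{p^-}-\frac{\phi(p^+)}{p^+}\le\tau(0)\Big(r-\frac{1-p^+}{p^+}\Big).$$
Here $0<\tau(0)\le\phi(p^+)$, by strict concavity and because $p^+<\frac12$. Hence $r\ge1/(2p^+)$, which gives the second inequality of (S8). It also follows that $\phi(p^-)/p^-\le3r\,\phi(p^+)$. Together with $h(p)\ge p\log(1/p)$, this gives the third. ∎

*The regular case.* If $\phi$ is regular, then (3) and (S8) give $1\le663K\sqrt{Mp^+}\le663K\sqrt{12\delta}$. For small $\delta$ this is false, so no node leaks.

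*The general case.* Let $\kappa_\phi>0$. We claim that after the path enters the lower child of a leaking node, no later node at a level $\ge18$ leaks.

Suppose one does, with child fractions $q^-\le q^+$, and keep the notation of Lemma S3 for the earlier node. The later node has at most $x_1$ class-1 points, and its children have at least $L$ points each. So $q^+\le x_1/L\le5Mp^-$, and concavity gives $\phi(q^+)\le5M\phi(p^-)$. Apply (S8) to both nodes and use $h(p)\le2\sqrt p$:
$$\kappa_\phi\le\frac{\phi(q^-)}{h(q^-)}\le5\cdot663\,M^{3/2}\phi(p^-)\le10\cdot663^2\,\phi(\tfrac12)\,M^2\,2^{-c\sqrt M/(2\delta)}.$$
For small $\delta$ this fails for every $M\ge1$, which proves the claim.

*Counting paths.* Let $v_i$ be the class-1 count at level $i$, so that $\mathbb Ev_i\le3\mu2^iL$. The prediction can be 1 only if $v_{18}>0$. By Markov's inequality, $v_{18}>\delta L$ has probability $O(\mu/\delta)$.

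Otherwise, let $i^*\le I$ be the first level visited at which $v_i\le\delta L$. Then $\mathbb P(i^*=i)\le6\mu2^i/\delta$. For $i<I$ this is Markov's inequality at level $i+1$, and for $i=I$ it is trivial.

Below level $i^*$, the path can enter a lower child and retain class 1 only at a leaking node. So $v_{18}>0$ requires that at most one of the next $t=i^*-18$ coins is $-$. This has conditional probability $(t+1)2^{-t}$. If $\phi$ is regular, none of these coins may be $-$, which has conditional probability $2^{-t}$. Summing over the values of $i^*$ gives $\limsup e_n=O(\mu I^2/\delta)$ in general, and $O(\mu I/\delta)$ in the regular case. ∎

### B.4 Proof of Theorem 4

*Step 1: from a mixed state of size at most $M$, where $M\ge1$, the event $\mathcal G_1$ has conditional probability at least $1/(32M)$.*

An optimal split of a mixed state with $|s|>1$ has a mixed part of size at most $\min\{\frac34|s|,\frac12(|s|+1)\}$. If both parts are mixed, take the smaller one. Otherwise use Lemma S2(a). Following such parts, we reach a mixed state of size at most 1 within $\lceil\log M\rceil+3$ steps. If its size is exactly 1, one more step reaches the class-1 part of the perfect split. At most $\log M+5$ coins have been prescribed, which proves the claim.

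*Step 2: many branches receive class 1.* Let $j_0$ be the largest $j$ with $\theta\mu2^{-j}>10^5$. By Proposition 2(b), $s_{j_0}=(u_0,v_0)$ satisfies $2\le v_0=O(1)$ and $u_0\asymp1/\mu$. All implied constants in this proof are absolute. Step 1 gives $\mathbb P(\mathcal G_1)=\Omega(\mu)$, which suffices unless $\mu$ is small.

Let $\mu$ be small, and put $I=\lfloor\frac1{10}\log(1/\mu)\rfloor$. Suppose the first $i\le I$ coins from index $j_0$ on are all $+$. We show by induction that the resulting state $(u,v)$ satisfies
$$v\ge1+4^{-i},\qquad u=2^{-i}u_0\big(1+O(\mu^{0.8})\big)^i.$$

Assume this for $i$. Then $u=\Omega(\mu^{-0.9})$, $v=O(1)$ and $v-1\ge\mu^{0.2}$. Lemma S2(b) and (c) apply, and the equation $C=1$ reads
$$v\,h(b)=v-1+u\bar h(a).$$
Thus $h(b)=\Omega(\mu^{0.2})$, and so $|\operatorname{logit}b|=O(\log(1/\mu))$. Also $u\bar h(a)\le1$ forces $a\le\frac34$, so $\bar p\le p^+=O(1/u)$. By (S6), $a-\frac12=O(u^{-1}\log(1/\mu))$. Hence $a-\frac12$ and $u\bar h(a)$ are both $O(\mu^{0.8})$. In particular $u\bar h(a)\le(v-1)/2$.

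Since $b<\frac12$, we have $h(b)\ge2b$, so $vb\le\frac34(v-1)$. The upper part $((1-a)u,(1-b)v)$ therefore satisfies the claim for $i+1$.

The lower part at step $i$ is mixed and has size $O(2^{-i}/\mu)$. The events that the first $-$ occurs at step $i$ are disjoint and have probability $2^{-i-1}$. By Step 1,
$$\mathbb P(\mathcal G_1)\ge\sum_{i=0}^I2^{-i-1}\,\Omega(2^i\mu)=\Omega\big(\mu\log(1/\mu)\big).$$
Proposition 2(d) completes the proof. ∎

### B.5 Proof of Theorem 5

By (S7) and Proposition 2(d), it suffices to show that $\mathbb P(|s_{j^*}|=1)=0$. We show that the states leading to size exactly 1 lie on countably many curves, and that the process avoids every such curve.

Under the hypotheses of the theorem, the tangent lines in Lemma S2(c) cross at
$$\bar p=\frac{\int_{p^-}^{p^+}p\,\phi''(p)\,dp}{\int_{p^-}^{p^+}\phi''(p)\,dp}=p^\circ+\frac{\phi'''(p^\circ)}{\phi''(p^\circ)}\,\frac{(p^+-p^-)^2}{12}+O\big((p^+-p^-)^4\big),\tag{S9}$$
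where $p^\circ=(p^-+p^+)/2$. This function is analytic in $(p^-,p^+)$, including across the diagonal.

Call a planar set *thin* if it is covered by countably many regular analytic arcs. We use two facts.

- The zero set of a nonzero analytic function on a connected open set is thin. Indeed, at each zero, the function or one of its partial derivatives of some order vanishes with nonzero gradient.
- Analytic images of thin sets are thin. Indeed, an analytic curve is either constant or regular outside a discrete set.

**Lemma S4.** *The set of mixed states from which a sequence of optimal splits can lead to size exactly 1 is thin.*

*Proof.* Let $x$ and $y$ be the lower and upper parts of an optimal split of a mixed state of size above 1. Both are mixed, by Lemma S2(b). The pair $(p^-,p^+)$ determines $x_1/x_0$ and $y_1/y_0$. By (S6) it determines $x_0/y_0=e^{\Lambda\bar p}$, and $C=1$ then fixes the scale. These formulas define analytic maps $x$ and $y$ on the whole triangle $0<p^-<p^+<1$.

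As $p^+-p^-\to0$ with one endpoint fixed, $a$ and $b$ tend to $\frac12$, so $C=1$ forces $|x|,|y|\to\infty$. In the coordinates (class-1 fraction, size), the first map is $(p^-,p^+)\mapsto(p^-,|x|)$. Since $|x|$ is not constant in $p^+$, its Jacobian is not identically zero. The same holds for $y$.

Both maps are therefore local diffeomorphisms outside a thin set, so their preimages of thin sets are thin. Start from the thin set $\mathcal B_0=\{|s|=1\}$ and put
$$\mathcal B_{r+1}=(x+y)\big(x^{-1}(\mathcal B_r)\cup y^{-1}(\mathcal B_r)\big).$$
Each $\mathcal B_r$ is thin, and their union contains the set in question. ∎

**Lemma S5.** *Let $s$ have class-1 fraction $p$, and put $\rho=(2\ln2/|s|)^{1/2}$. For $(p,\rho)$ near $(\mu,0)$ the optimal split is unique. The quantities $p^\pm$ and $\ln(2|s^\pm|/|s|)$ extend analytically to a neighbourhood of $(\mu,0)$, and*
$$p^\pm=p\pm\sqrt{p(1-p)}\,\rho+O(\rho^2),\qquad\ln\frac{2|s^\pm|}{|s|}=\mp\frac{\sqrt{p(1-p)}}3\,\frac{w'(p)}{w(p)}\,\rho^3+O(\rho^4).$$

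*Proof.* Let the upper part receive fractions $(1+\alpha)/2$ and $(1+\beta)/2$ of the two classes. Put
$$\omega=(1-p)\alpha+p\beta,\qquad t=\beta-\alpha>0,\qquad\gamma=p(1-p).$$
Then $|s^\pm|=|s|(1\pm\omega)/2$ and $p^\pm=p\pm\gamma t/(1\pm\omega)$. With $\psi(\alpha)=\int_0^\alpha\operatorname{artanh}$, Lemma S2(c) gives
$$(1-p)\psi(\alpha)+p\,\psi(\beta)=\rho^2/2,\qquad(1-\bar p)\operatorname{artanh}\alpha+\bar p\operatorname{artanh}\beta=0.$$

Write $(\alpha,\beta)=\rho(\tilde\alpha,\tilde\beta)$. The new variables are bounded, because $\psi(\alpha)\ge\alpha^2/2$. Divide the two equations by $\rho^2$ and $\rho$ respectively. They are then analytic at $\rho=0$, where they reduce to
$$(1-p)\tilde\alpha^2+p\tilde\beta^2=1,\qquad(1-p)\tilde\alpha+p\tilde\beta=0.$$
This ellipse and this line cross transversally at two points, and one of them has $\tilde\beta>\tilde\alpha$. Compactness and the implicit function theorem give uniqueness and analyticity. They also give $t=\rho/\sqrt\gamma+O(\rho^2)$, which yields the expansion of $p^\pm$.

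Expanding the second equation gives
$$\omega+(\bar p-p)\,t+\tfrac13\big[(1-p)\alpha^3+p\beta^3\big]=O(\rho^4).$$
We have $p^\circ-p=O(\rho|\omega|)$, so (S9) gives $\bar p-p=O(\rho^2)$. Hence $\omega=O(\rho^3)$. It follows that $\alpha=-pt+O(\rho^3)$, $\beta=(1-p)t+O(\rho^3)$ and
$$\bar p-p=\frac{\gamma^2t^2}3\,\frac{\phi'''(p)}{\phi''(p)}+O(\rho^3).$$
Therefore
$$\omega=-\frac{\gamma^2t^3}3\Big(\frac{1-2p}\gamma+\frac{\phi'''(p)}{\phi''(p)}\Big)+O(\rho^4),$$
and the bracket equals $w'(p)/w(p)$. ∎

**Lemma S6.** *For all sufficiently negative $J$, the law of $s_J$ gives probability zero to every thin set.*

*Proof.* Let $p_j$ be the class-1 fraction of $s_j$, and use the coordinates $\zeta_j=(p_j,g_j)$, where $g_j=\ln(2^j|s_j|)$. By Proposition 2(b), $\zeta_j\to\zeta_*=(\mu,\ln\theta)$ uniformly as $j\to-\infty$. By Lemma S5, $\zeta_{j+1}=F_{j,\sigma_j}(\zeta_j)$ for sufficiently negative $j$, where
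$$F_{j,\sigma}(\zeta)=\zeta+\Big(\sigma2^{j/2}A_1(\zeta)+O(2^j),\ \ \sigma2^{3j/2}A_3(\zeta)+O(2^{2j})\Big).\tag{S10}$$
These maps are holomorphic on a fixed complex ball around $\zeta_*$. The coefficients $A_1$ and $A_3$ are analytic and nonzero at $\zeta_*$. For $A_3$ this is the hypothesis $w'(\mu)\ne0$.

On a smaller ball, every composition of consecutive maps with indices below $J$ is within $O(2^{J/2})$ of the identity. By Cauchy's estimates, on a still smaller ball the same holds for derivatives up to order four. Fix $J$ so negative that all these Jacobians are within $\frac12$ of the identity. The compositions are then uniformly Lipschitz. So for $j\le J$, the state $\zeta_j$ is a function of the earlier signs: it is the limit, as $i\to-\infty$, of the composition from $i$ to $j$ applied to $\zeta_*$.

Suppose the lemma fails. Then there are an analytic function $f$ and a compact set $\Gamma$, with $f=0$ and $\nabla f\ne0$ on $\Gamma$, such that $\mathcal A=\{\zeta_J\in\Gamma\}$ has positive probability.

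Choose an event $\mathcal A'$ that depends on finitely many signs and satisfies $\mathbb P(\mathcal A\triangle\mathcal A')<\mathbb P(\mathcal A)/10$. For sufficiently negative $i$, flipping any of $\sigma_i,\sigma_{i+1},\sigma_{i+2}$ preserves both $\mathcal A'$ and the measure. Since $\mathbb P(\mathcal A')>8\,\mathbb P(\mathcal A'\setminus\mathcal A)$, some sign sequence has all eight of its variants in $\mathcal A$.

Index these variants by $\epsilon\in\{\pm1\}^3$, and put $r=2^{i/2}$. By (S10), as $i\to-\infty$, their states at index $i+3$ are
$$\zeta_i+\Big(r\big(A_1(\zeta_*)P_\epsilon+o(1)\big),\ r^3\big(A_3(\zeta_*)Q_\epsilon+o(1)\big)\Big),$$
where
$$P_\epsilon=\epsilon_0+\sqrt2\,\epsilon_1+2\epsilon_2,\qquad Q_\epsilon=\epsilon_0+2\sqrt2\,\epsilon_1+8\epsilon_2.$$
The eight numbers $P_\epsilon$ are distinct.

Let $f_i$ be $f$ composed with the maps from index $i+3$ to $J$, which are common to all variants. Then $f_i$ vanishes at the eight states. Uniformly in $i$, its gradient there is bounded below, and its derivatives up to order four are bounded on a neighbourhood of fixed size.

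Taylor expansion between two of the states gives $\partial_pf_i=O(r)$, so $|\partial_gf_i|$ is bounded below. By the implicit function theorem, the eight states lie on the graph of a function of $p$ whose fourth derivative is bounded uniformly in $i$. The fourth divided difference of any five of them is therefore bounded. But it equals
$$r^{-1}A_3(\zeta_*)A_1(\zeta_*)^{-4}\,\big(D+o(1)\big),$$
where $D$ is the corresponding divided difference of the points $(P_\epsilon,Q_\epsilon)$. So every such $D$ is zero, and $Q_\epsilon$ is a polynomial in $P_\epsilon$ of degree at most three.

Expand both sides as multilinear polynomials in $\epsilon$. The coefficient of $\epsilon_0\epsilon_1\epsilon_2$ shows that the cubic term vanishes. The coefficient of $\epsilon_0\epsilon_1$ shows that the quadratic term vanishes. But $Q_\epsilon$ is not an affine function of $P_\epsilon$, a contradiction. ∎

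Take $J$ so negative that Lemma S6 applies and $|s_J|>1$ almost surely. If $|s_{j^*}|=1$, then $s_J$ lies in the thin set of Lemma S4, which has probability zero. Hence $e_n\to\frac12$.

For the Gini index, $\kappa_\phi=0$ and $w'(\mu)=2(1-2\mu)\ne0$. The limits of expressed information and risk follow from (2). ∎

## C Proof of Theorem 6

We first show that, for fixed $B$, the predictions of the $B$ trees can be coupled with those of $B$ independent fresh-feature trees so that they agree with probability tending to one.

In a fresh-feature tree, the path is longer than $D=\lceil2\log n\rceil$ with probability at most $n2^{-D}\le1/n$, because the expected size halves at each step. By Proposition 1, the probability that it ends in an impure leaf also tends to zero. We may ignore both events.

A *slot* is a triple consisting of a tree, a depth below $D$, and a position in $\{1,\dots,m\}$. Order the slots by tree and then by depth. Give each slot an independent column of training bits, a test bit and a tie-breaker. This defines the $B$ fresh-feature paths.

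Independently, draw the $m$ feature indices for each tree and depth. Define each real feature by the bits of the first slot that carries its index, and keep the tie-breakers attached to the slots. This defines the paths of the forest. A *collision* is a pair of slots $\alpha<\beta$ with the same index. The expected number of collisions is at most $(BDm)^2/d$.

At the first node where the two constructions differ, there is a collision $(\alpha,\beta)$, with $\beta$ at that node, for which one of two events occurs in the fresh-feature construction:

1. Slot $\beta$ wins. This has probability at most $1/m$.
2. The bits of $\alpha$, placed in slot $\beta$, would beat the other $m-1$ slots of that node.

To bound the second event, note that $\alpha$ wins at its own node with probability at most $1/m$. If it does not win, the paths are those obtained by deleting slot $\alpha$. Those paths are independent of the bits of $\alpha$, and along them the second event has probability at most $1/m$ by exchangeability.

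The indices are independent of the fresh-feature construction. The coupling therefore fails with probability at most $3B^2D^2m/d+o(1)\to0$.

(a) The proofs in Appendix B use only Propositions 1 and 2 and the fair coins, so they apply to fresh-feature trees. By Theorem 5, the $B$ predictions converge jointly to independent fair bits. Their majority is a fair bit.

(b) By Theorem 3(b), we can choose $\mu_\phi$ so that a single tree has $\limsup e_n\le\frac14$ whenever $\mu\le\mu_\phi$. The trees are exchangeable, and the coupling with $B=2$ shows that the covariance of two predictions tends to zero. The fraction of trees voting 1 thus has variance at most $1/(4B)+o(1)$. By Chebyshev's inequality, the forest has $e_n\to0$. Lemma S1 and (2) give the result. ∎
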